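# On Optimal Decision Making with Auxiliary Data When Surrogacy Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the optimal decision rule (ODR) for a long-term outcome often requires two samples. An experiment records treatments and intermediate outcomes, and an auxiliary sample records intermediate and long-term outcomes but no treatments. The usual link between them is the surrogacy assumption. This paper asks whether a randomization that took place in the auxiliary sample, but was not recorded, can replace that assumption. We show that it can when individual gains are independent of untreated outcomes. For bounded short-term gains, light-tailed intermediate outcomes, and all but countably many treatment probabilities, the long-term effect is nonparametrically identified if and only if treatment changes almost every subject's intermediate outcomes. Otherwise exactly one number per covariate value is missing. With Gaussian untreated intermediate outcomes and gains spread over a positive interval, the minimax regret is $\exp\{-(\lambda+o(1))\sqrt{\log N}\}$, and we find $\lambda$ in closed form. When the covariates determine the short-term gain, an explicit weighted rule attains root-$N$ regret.

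## 1 Introduction

Personalized decision making assigns treatment $A$ from covariates $X$ so as to maximize the mean of an outcome $Y$. In many medical and economic studies, the experiment ends before $Y$ can be measured, and only intermediate outcomes $M$ are recorded. Cai, Song and Lu (2021) proposed the GEAR rule for this setting. It regresses $Y$ on $(X,M)$ in an auxiliary sample, imputes $Y$ in the experiment, and maximizes the estimated value. Its justification is the surrogacy assumption $Y\perp A\mid X,M$. That assumption can fail through a direct effect of treatment, or through an unmeasured common cause of $M$ and $Y$.

The auxiliary samples in that paper have a feature that GEAR does not use. In both the simulations and the ACTG 175 application, the auxiliary subjects were themselves randomized, and their treatment labels were then set aside. A natural question is whether randomization still helps once its labels are gone.

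Our contributions are threefold. First, we replace surrogacy by independence of individual gains from untreated outcomes, and determine exactly what the two samples identify. The long-term outcome may respond to natural variation in $M$ and to treatment-induced variation in $M$ through two unrelated, unknown functions. Only the sum of these two variations is observed, yet both functions can be recovered. Second, we derive the minimax regret of this nonparametric problem, including the constant in its exponent. Third, for the location model used by Cai et al. (2021), we give a rule with root-$N$ regret that needs no model for the outcome regression. It covers the scenario in which they report GEAR to be biased.

Surrogacy goes back to Prentice (1989), and its two-sample form is due to Athey et al. (2019). It underlies later work on efficiency (Chen and Ritzwoller, 2023) and targeting (Yang et al., 2024). Known relaxations use recorded treatments in the auxiliary sample (Imbens et al., 2022), many past experiments (Bibaut et al., 2023), or proxies for confounders (Hung and Chen, 2026). The last of these has our data structure and assumes that there is no direct effect. See also Liu and Ghassami (2026) on separate treatment and outcome data when surrogacy fails. We know of no earlier point identification result that allows both direct effects and confounding of $M$ and $Y$ while using only $(X,A,M)$ and $(X,M,Y)$.

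Several of our ingredients are borrowed. Independence of gains was studied by Heckman, Smith and Clements (1997), and causal necessity by Frangakis and Rubin (2002). Identification from independent non-Gaussian components goes back to Reiersøl (1950). Close relatives are Chen, Hu and Lewbel (2008), Dong and Lewbel (2011), and Lewbel, Schennach and Zhang (2024). Mackey, Syrgkanis and Zadik (2018) use non-Gaussian treatment noise to build moments insensitive to nuisance functions. Our use of transform zeros follows the theory of mean-periodic functions (Schwartz, 1947), and our minimax argument follows the modulus approach of Donoho and Liu (1991).

Section 2 gives the framework, and Section 3 presents the rules and main results. Section 4 contains examples, and Section 5 concludes. The appendix contains the proofs.

## 2 Statistical Framework

### 2.1 Experimental Sample and Auxiliary Sample

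The experimental sample consists of $N_E$ I.I.D. copies of $(X,A,M)$, where $A\in\{0,1\}$ and $M\in\mathbb R^s$. The independent auxiliary sample consists of $N_U$ I.I.D. copies of $(X,M,Y)$. We write $\mathbb E_E$ and $\mathbb E_U$ for the two expectations, and put $N=\min(N_E,N_U)$.

Let $M^*(a)$ and $Y^*(a)$ be the potential outcomes. Define the untreated intermediate outcome and the two individual gains by
$$W=M^*(0),\qquad D=M^*(1)-M^*(0),\qquad \Delta=Y^*(1)-Y^*(0).$$
In both samples, $M=W+AD$ and $Y=Y^*(0)+A\Delta$.

### 2.2 Assumptions

Conditions involving $x$ are required for almost every $x$.

**(A1). Unrecorded Randomization.** In each sample, $A$ is independent of the potential outcomes given $X$. The propensity scores $p_E(x)$ in the experiment and $p(x)$ in the auxiliary sample lie in $(0,1)$. The potential outcomes have the same law given $X$ in both samples. The experimental law of $X$ has a density $\varrho$ with respect to its auxiliary law.

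**(A2). Independent Gains.** $D\perp W\mid X$, and for some functions $b$ and $c$,
$$\mathbb E\{Y^*(0)\mid W,D,X\}=b(W,X),\qquad \mathbb E(\Delta\mid W,D,X)=c(D,X).$$

**(A3). Regularity.** Given $X=x$, the gain $D$ is bounded and not almost surely zero, $\mathbb E e^{t\|W\|}<\infty$ for all $t$, and $Y^*(0),Y^*(1)$ are square integrable.

The following assumption is used only where stated.

**(A4). Causal Necessity.** $\mathbb E\{\Delta\,\mathbb I(D=0)\mid X\}=0$.

**Remark 2.1.** The functions $p$, $b$ and $c$ are unknown. Assumption (A2) holds whenever $(D,\Delta)\perp\{W,Y^*(0)\}\mid X$. The dependence between $W$ and $Y^*(0)$ is arbitrary, as is that between $D$ and $\Delta$. Assumption (A2) neither implies surrogacy nor follows from it.

### 2.3 Value Function and Optimal Decision Rule

Let $\tau(x)=\mathbb E(\Delta\mid X=x)$. A rule $d$ with values in $\{0,1\}$ has value
$$V(d)=\mathbb E_E\{Y^*(0)+d(X)\tau(X)\}.$$
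The ODR is $d^{opt}(x)=\mathbb I\{\tau(x)>0\}$, and the regret of $d$ is $V(d^{opt})-V(d)$. The minimax regret over a class of models is the smallest worst-case expected regret of a data-dependent rule.

## 3 Proposed Method

### 3.1 Identification of the Long-Term Effect

Fix $x$ and suppress it from the notation. Let $F$ and $G$ be the laws of $W$ and $D$, and let $\nu$ be the auxiliary law of $AD$. For a measure $\xi$ and complex $z$, write $L_\xi(z)=\int e^{z^\top t}\xi(dt)$. Thus $L_\nu=1-p+pL_G$. We write $bF$ for the measure with density $b$ with respect to $F$.

Assumptions (A1)–(A3) give two identities between entire functions:
$$\mathbb E_U e^{z^\top M}=L_FL_\nu,\qquad \mathbb E_U(Ye^{z^\top M})=L_{bF}L_\nu+pL_FL_{cG}.\tag{1}$$
The two experimental arms identify $L_F$ and $L_FL_G$. The first identity then identifies $L_\nu$, and hence $p$, because $L_G\not\equiv1$.

In the second identity, $b$ drops out at every zero of $L_\nu$. Such a zero is informative about $c$ unless $L_F$ also vanishes there. We therefore define
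$$\mathcal E=\{p\in(0,1):\ L_F(\zeta v)=1-p+pL_G(\zeta v)=0\text{ for some }\zeta\in\mathbb C,\ v\in\mathbb Q^s\}.$$
This set is determined by the experiment, and it is empty when $F$ is Gaussian. It is always countable: each $v$ gives countably many zeros of $\zeta\mapsto L_F(\zeta v)$, and each zero contributes at most one $p$.

**Theorem 3.1 (Identification).** *Assume (A1)–(A3) and $p\notin\mathcal E$, and put $q=\Pr(D=0)$. Suppose a second model satisfies (A1)–(A3) and has the same observed laws. Denote its parameters by $\tilde b,\tilde c,\tilde\tau$, and put $\alpha=\tilde\tau-\tau$. Then*
$$\tilde b=b-p\alpha\quad F\text{-a.e.},\qquad(\tilde c-c)G=\alpha\nu.\tag{2}$$
*Moreover, the following hold.*

1. *The quantity $\tau-\mathbb E\{\Delta\,\mathbb I(D=0)\}/(1-p+pq)$ is identified.*
2. *If $q=0$, or if (A4) is imposed, then $b$, $c$, $\tau$ and the ODR are identified.*
3. *If $q>0$ and (A4) is not imposed, there are two models with the given $(F,G,p)$, the same observed laws, and $\tau=1$ and $\tau=-1$ respectively.*

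**Remark 3.1.** When $q=0$, no exclusion restriction is used. The intermediate outcomes need not mediate any part of the effect. They only have to be moved by the treatment.

### 3.2 Implementation Details

**Heterogeneous short-term gains.** Consider a single covariate stratum with $s=1$ and a fixed, known $p_E$. Fix $\sigma>0$, $0<\delta_0<\delta_1$, and $K>\max\{2,\delta_1-\delta_0,(\delta_1-\delta_0)^{-1}\}$. Let $\mathcal P$ consist of the models satisfying (A1), (A2) and the following conditions:

- $W$ is normal, with mean in $[-K,K]$ and variance in $(0,\sigma^2]$;
- $D$ has a density on $[\delta_0,\delta_1]$ that is $K$-Lipschitz there and takes values in $[1/K,K]$;
- $1/K\le p\le1-1/K$ and $\mathbb E_UY^2\le1$.

For $P\in\mathcal P$, define
$$\Phi_P(t)=\big(\Pr(W\le t),\ \mathbb E_U\mathbb I(M\le t),\ \mathbb E_U\{Y\mathbb I(M\le t)\}\big).$$
Let $\widehat\Phi$ be its sample version, whose first coordinate is the experimental average of $(1-A)\mathbb I(M\le t)/(1-p_E)$. Choose $\widehat P\in\mathcal P$ minimizing $\|\Phi_P-\widehat\Phi\|_\infty$ to within $1/N$, and set
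$$\widehat d_{MD}=\mathbb I\{\tau(\widehat P)>0\}.$$
The functions $\Phi_P$ are continuous with limits at infinity, so $\widehat P$ can be chosen measurably from a countable dense subfamily.

**Short-term gains determined by covariates.** Now allow general $X$ and $s$. Suppose, as in the simulations of Cai et al. (2021), that
$$W\mid X\sim N\{H^M(X),\Sigma\},\qquad D=C^M(X).\tag{3}$$
Suppressing $x$, put $\kappa^2=(C^M)^\top\Sigma^{-1}C^M$ and $\zeta=\log\{(1-p)/p\}+\pi\mathrm i$, so that $1-p+pe^\zeta=0$. Define
$$g(m,x)=-\frac1{1-p}\operatorname{Re}\exp\left\{\frac{\zeta\,(C^M)^\top\Sigma^{-1}(m-H^M)}{\kappa^2}-\frac{\zeta^2}{2\kappa^2}\right\},\qquad \Lambda(x)=\frac{e^{|\zeta|^2/\kappa^2}}{p(1-p)}.$$

**Lemma 3.1.** *Under (A1)–(A3) and (3), $\mathbb E_U(gY\mid X)=\tau(X)$ and $\mathbb E_U(g^2\mid X)\le\Lambda(X)$.*

Thus $g$ replaces the unobserved inverse propensity weight. Given a class $\mathcal D$ of rules and estimates $\widehat\varrho$ and $\widehat g$, we search in the auxiliary sample:
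$$\widehat d_W\in\arg\max_{d\in\mathcal D}\frac1{N_U}\sum_{j=1}^{N_U}\widehat\varrho(X_j)\,\widehat g(M_j,X_j)\,Y_j\,d(X_j).$$

### 3.3 Theoretical Properties

We first treat the nonparametric class $\mathcal P$.

**Theorem 3.2 (Minimax Regret).** *Let*
$$\lambda=\frac{\delta_1}{\pi\sigma}\log\cot\frac{\pi(\delta_1-\delta_0)}{4\delta_1}.$$
*As $N\to\infty$, the minimax regret $\mathcal R$ over $\mathcal P$ satisfies*
$$\exp\{-(\lambda+o(1))\sqrt{\log N_U}\}\le\mathcal R\le\exp\{-(\lambda+o(1))\sqrt{\log N}\}.$$
*The rule $\widehat d_{MD}$ attains the upper bound. The lower bound holds even if $F=N(0,\sigma^2)$ and any admissible $G$ and $p$ are fixed and known.*

**Remark 3.2.** The bounds match whenever $\log N\sim\log N_U$, in particular when the sample sizes are comparable. The rate is faster than every power of $1/\log N$ and slower than every power of $1/N$. The constant $\lambda$ depends neither on $p$ nor on the shape of $G$. It tends to zero as $\delta_0\to0$ and to infinity as $\delta_0\to\delta_1$.

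For the weighted rule we need one more condition.

**(A5).** Model (3) holds, $\Sigma$ is positive definite, and $\mathbb E_UY^4<\infty$. The covariates have compact support, on which $C^M\ne0$ and $0<p<1$. The objects $(H^M,C^M,\Sigma,p,\varrho)$ are indexed by a finite-dimensional $\gamma$, and they and their $\gamma$-derivatives are continuous in $(x,\gamma)$. The plug-in estimates use $\widehat\gamma=\gamma+O_p(N^{-1/2})$.

**Theorem 3.3 (Root-$N$ Regret).** *Assume (A1)–(A3).*

1. *Under (A5), if $\mathcal D$ is pointwise measurable with finite VC dimension, then $\sup_{d\in\mathcal D}V(d)-V(\widehat d_W)=O_p(N^{-1/2})$.*
2. *Consider (3) without covariates, with $s=1$, $\kappa\le1$, and $(F,G,p)$ known. For all large $N_U$, the minimax regret over models with $\mathbb E_U(Y^2\mid M)\le1$ lies between $\frac1{48}\sqrt{\Lambda/N_U}$ and $\sqrt{\Lambda/N_U}$.*

**Remark 3.3.** The factor $\Lambda$ is very large when the standardized short-term effect $\kappa$ is small. Part 2 shows that no rule avoids this cost.

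## 4 Examples

### 4.1 Evaluation When Surrogacy Fails

Let $p=1/2$, $W\sim N(0,1)$, $M=W+A$ and $Y=W-A$, so that $\tau=-1$. Then
$$\mathbb E_U(Y\mid M=m)=m-\frac{2}{1+e^{1/2-m}}$$
is strictly increasing. GEAR therefore treats everyone, even with unlimited data and the correct regression. In contrast, $g(m)=-2e^{\pi^2/2}\cos(\pi m)$ gives $\mathbb E_U(gY)=-1$.

Scenario 6 of Cai et al. (2021) contaminates an intermediate outcome so that surrogacy fails. At the strongest contamination and $N_E=800$, they report a value of 0.284 against an optimum of 0.333. In that scenario $D$ and $\Delta$ are functions of $X$, and $D$ never vanishes on $[-1,1]^2$. Theorem 3.3 thus applies at every contamination level. Their Scenarios 1–4 also satisfy (A2). Their Scenario 5 satisfies surrogacy but not (A2).

### 4.2 Necessity of the Conditions

The next result shows that none of the three side conditions on $(F,G,p)$ in Theorem 3.1 can simply be deleted.

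**Proposition 4.1.** *In each case below, $s=1$ and $q=0$. Yet there are two models satisfying (A1) and (A2), with square integrable outcomes, the same observed laws, and $\tau=\pm1$.*

1. *Exceptional $p$: $D=1$ and $W=W'+B$, where $W'$ is normal and $B$ is an independent Bernoulli$(p)$ variable.*
2. *Unbounded gain: $W$ and $D$ are nondegenerate normal variables.*
3. *Exponential tails: $D=1$, $W$ has density $e^{-|t|}/2$, and $p<1/(1+e)$.*

## 5 Discussion

An unrecorded randomization can identify the ODR without surrogacy. The statistical cost depends sharply on the short-term gains: the regret is of root-$N$ order when covariates determine them, and is subpolynomial when they vary over an interval.

The results have limitations. Assumption (A2) is substantive and depends on the scale on which $M$ is measured. Assumption (A1) requires treated subjects in the auxiliary sample, and it can fail when that sample is selected on post-treatment variables, as may happen with trial completers. The rule $\widehat d_{MD}$ is a theoretical benchmark, and we have not studied its computation. It would be useful to extend Theorem 3.2 to continuous covariates and to gains of both signs.

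## Appendix A: Intermediate Results

Throughout, $\|\xi\|$ is the total variation norm of a measure, and zeros are counted with multiplicity. Constants $C$ may change from line to line.

### A.1 Classical Tools

**(T1)** (Krein; Rosenblum and Rovnyak, 1994, Chapter 6.) Suppose an entire function $Q\not\equiv0$ is a ratio of bounded holomorphic functions in each of the half-planes $\pm\operatorname{Re}z>0$. Then $Q$ has exponential type $\max_\pm\limsup_{t\to\infty}t^{-1}\log|Q(\pm t)|$.

**(T2)** (Duffin and Schaeffer, 1945.) Let $(y_n)_{n\in\mathbb Z}$ be a uniformly separated real sequence with $\sup_n|y_n-n|<\infty$. An entire function of exponential type less than $\pi$ that is bounded on this sequence is bounded on $\mathbb R$.

**(T3)** (Hörmander, 1983, Theorem 4.1.9.) A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{loc}$.

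**(T4)** (Eremenko and Yuditskii, 2007.) For $0<a<1$, let $e_n$ be the error of best uniform approximation to $\operatorname{sgn}$ on $[-1,-a]\cup[a,1]$ by polynomials of degree at most $2n-1$. Then $e_n^{1/n}\to(1-a)/(1+a)$.

**(T5)** (Minimum modulus; Levin, 1980, Chapter I, Theorem 11.) Let $f$ be entire with $f(0)=1$, and let $r>0$ and $0<\eta<1$. On some circle $|z|=r'$ with $r\le r'\le(1+\eta)r$, we have $\log|f|\ge-C_\eta\log\max_{|z|\le12r}|f|$.

**(T6)** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) For a square integrable $f$ and a pointwise measurable VC class of indicators $d$, the empirical measure satisfies $\mathbb E\sup_d|(\mathbb P_n-P)(fd)|\le C\|f\|_2/\sqrt n$. Here $C$ depends only on the VC dimension.

### A.2 A Division Lemma and a Two-Point Construction

**Lemma A.1.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R$ with $\nu\{0\}>0$, and let $\xi\ll\nu$ be a finite signed measure. If $Q=L_\xi/L_\nu$ is entire, then it is constant.*

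*Proof.* Assume $Q\not\equiv0$, and let $a$ be the right endpoint of the support of $\nu$. Both $e^{-az}L_\xi$ and $e^{-az}L_\nu$ are bounded in the right half-plane. Since $\nu$ is positive, $t^{-1}\log L_\nu(t)\to a$ as $t\to\infty$. Hence $\limsup t^{-1}\log|Q(t)|\le0$. The left half-plane is treated in the same way, so $Q$ has exponential type zero by (T1).

Uniformly in $y_0$,
$$\left|\frac1H\int_{y_0}^{y_0+H}L_\nu(\mathrm iy)\,dy-\nu\{0\}\right|\le\int_{t\ne0}\min\left(1,\frac2{H|t|}\right)\nu(dt),$$
and the right side tends to zero as $H\to\infty$. For large $H$, each interval $[2nH,(2n+1)H]$ therefore contains a point $y_n$ with $|L_\nu(\mathrm iy_n)|\ge\nu\{0\}/2$. Thus $Q(\mathrm iy_n)$ is bounded. By (T2), after rescaling, $Q$ is bounded on the imaginary axis. A function of exponential type zero that is bounded on a line is constant, by Bernstein's inequality. $\square$

**Lemma A.2.** *Fix $(F,G,p)$, $b\in L^2(F)$ and $c\in L^2(G)$. Under the auxiliary law, put $\omega=b(W)+Ac(D)$ and $\mu(M)=\mathbb E(\omega\mid M)$. There are two models satisfying (A1) and (A2), with $\tau=\pm\mathbb Ec(D)$ and*
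$$\mathbb E_U(Y^2\mid M)\le2\mathbb E(\omega^2\mid M)+1/4.$$
*If $\mu=0$, their observed laws coincide. If $\mathbb E\mu^2\le1/(16N_U)$, every rule has expected regret at least $|\mathbb Ec(D)|/4$ under one of them.*

*Proof.* Given $(W,D)$, draw $S(a)$ from the conditional law of $\omega-\mu(M)$ given $M=m$, evaluated at $m=W+aD$. With an independent $Z\sim N(0,1/4)$, set
$$Y^*(a)=\pm\{b(W)+ac(D)-S(a)\}+Z.$$
Each $S(a)$ has conditional mean zero, so (A2) holds with $\pm b$ and $\pm c$. The two experimental laws agree. In the auxiliary sample,
$$Y=\pm\mu(M)\pm\{\omega-\mu(M)-S(A)\}+Z.$$
Given $M$, the term in braces is a difference of two I.I.D. variables, so its law is unaffected by the sign. This proves the moment bound and the claim for $\mu=0$.

By data processing, the Kullback–Leibler divergence per auxiliary observation is at most $8\mathbb E\mu^2$. If $\mathbb E\mu^2\le1/(16N_U)$, Pinsker's inequality bounds the total variation distance between the two data laws by $1/2$. Any rule then errs with probability at least $1/4$ under one of the models. $\square$

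### A.3 An Extremal Problem at the Zeros of $L_\nu$

For a model in $\mathcal P$, let $\mathcal Z_T$ be the multiset of zeros of $L_\nu$ in $|z|\le T$. These zeros are nonreal and occur in conjugate pairs, so their number is even, say $2n$. We allow the model to vary with $T$, which makes all limits below uniform over $\mathcal P$.

**Lemma A.3.** *Every zero satisfies $|z|\ge1/C$ and $|\operatorname{Re}z|\le C\log(2+|z|)$. The measure with mass $1/T$ at each point of $\mathcal Z_T/T$ converges weakly to $\delta_1/(2\pi)$ times length on $[-\mathrm i,\mathrm i]$. Moreover,*
$$2n\sim\delta_1T/\pi,\qquad\sum_{z\in\mathcal Z_T}\log(T/|z|)\sim\delta_1T/\pi.\tag{4}$$

*Proof.* Write $u=\operatorname{Re}z$. We have $|L_\nu(z)|\le e^{\delta_1u_+}$ and $|L_\nu(z)-1|\le e^{\delta_1|z|}-1$. The latter bound excludes zeros near the origin. For $u\le-C$, we have $|L_G|\le e^{\delta_0u}\le1/(2K)$, so $|L_\nu|\ge1/(2K)$. For $u\ge C$, integration by parts gives
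$$|zL_G(z)|\ge e^{\delta_1u}\{K^{-1}-Ke^{-(\delta_1-\delta_0)u}-K/u\}\ge e^{\delta_1u}/(2K).$$
Hence $|L_\nu(z)|\ge e^{\delta_1u}/(4K^2|z|)$ when $u\ge C\log(2+|z|)$. This locates the zeros.

These bounds also show that the subharmonic functions $T^{-1}\log|L_\nu(Tz)|$ converge to $\delta_1(\operatorname{Re}z)_+$ off the imaginary axis. By (T3), they converge in $L^1_{loc}$. Their Laplacians, divided by $2\pi$, are the scaled counting measures of the zeros. These measures therefore converge vaguely to $\delta_1/(2\pi)$ times length on the imaginary axis.

The limit does not charge the unit circle, which gives the weak convergence and the first part of (4). The second part follows because the sum equals $\int_{1/C}^T|\mathcal Z_t|\,dt/t$. $\square$

For $I=[\delta_0,\delta_0+l]$ with $0<l\le\delta_1-\delta_0$, define
$$\rho_l(\mathcal Z)=\sup\{|\xi(I)|:\ \xi\text{ is a complex measure on }I,\ \|\xi\|\le1,\ L_\xi=0\text{ on }\mathcal Z\}.$$

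**Lemma A.4.** *As $T\to\infty$,*
$$\frac1T\log\rho_l(\mathcal Z_T)\to-\frac{\delta_1}\pi\log\cot\frac{\pi l}{4\delta_1}.$$

*Proof.* (A.) We first solve the problem for the equally spaced set
$$\mathcal Z'=\{\pm(2j-1)\pi\mathrm i/\delta_1:1\le j\le n\}.$$
By Hahn–Banach duality, $\rho_l(\mathcal Z')$ is the uniform distance on $I$ from $1$ to the span of $\{e^{zt}:z\in\mathcal Z'\}$. This span is translation invariant, so we may center $I$ at zero.

Taking real and even parts leaves the functions $\cos\{(2j-1)\phi\}$, where $\phi=\pi t/\delta_1$ and $|\phi|\le\phi_0=\pi l/(2\delta_1)<\pi/2$. They span the odd polynomials of degree at most $2n-1$ in $\cos\phi$. Thus $\rho_l(\mathcal Z')=e_n$ in (T4), with $a=\cos\phi_0$, and
$$\log\rho_l(\mathcal Z')\sim-2n\log\cot(\phi_0/2).$$

(B.) By (4), it remains to show that $\log\rho_l(\mathcal Z_T)-\log\rho_l(\mathcal Z')=o(T)$. Let $\mathcal Z^1,\mathcal Z^2$ be these two multisets in either order, and let $P_1,P_2$ be the monic polynomials with those zeros. Take $\xi$ admissible for $\mathcal Z^1$.

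If $L_\xi(z_1)=0$, then $L_\xi(z)/(z-z_1)$ is the transform of the bounded function
$$t\mapsto\int_{(t,\infty)}e^{z_1(t'-t)}\xi(dt'),$$
which vanishes off $I$. Also, $(z-z_2)/(z-z_1)=1+(z_1-z_2)/(z-z_1)$. Replacing the zeros one at a time therefore gives $L_\xi P_2/P_1=L_{\xi'}$, where $\xi'=\xi+h(t)\,dt$ for a bounded $h$ supported on $I$. This transform vanishes on $\mathcal Z^2$.

(C.) To bound $\|\xi'\|$, fix $\eta>0$. By Lemma A.3, the scaled counting measures $m_1,m_2$ of the two multisets have the same weak limit. They have equal mass, and for large $T$ they lie in $\{\zeta:|\zeta|\le2,\ |\operatorname{Re}\zeta|\le\eta/2\}$. On this set, the functions $\log|1-\zeta/z|$, indexed by $z$ with $\operatorname{Re}z=\eta$, are uniformly bounded and uniformly Lipschitz. Hence, uniformly over such $z$,
$$\frac1T\log\left|\frac{P_2(Tz)}{P_1(Tz)}\right|=\int\log|1-\zeta/z|\,(m_2-m_1)(d\zeta)\to0.$$
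In addition, $|P_2/P_1-1|\le CT^2/|z|$ for $|z|\ge T^2$, because the ratio has $O(T)$ factors of the form $1+O(T/|z|)$.

On the line $\operatorname{Re}z=\eta T$ we have $|L_\xi|\le e^{\eta\delta_1T}$. Plancherel's identity applied to $L_\xi(P_2/P_1-1)$ gives
$$\int_I|h(t)|^2e^{2\eta Tt}\,dt\le e^{2\eta\delta_1T+o(T)}.$$
Since $t>0$ on $I$, we obtain $\|\xi'\|\le e^{\eta\delta_1T+o(T)}$.

(D.) By Stirling's formula, (4) also holds for $\mathcal Z'$. Hence $|P_2(0)/P_1(0)|=e^{o(T)}$, and $|\xi'(I)|=e^{o(T)}|\xi(I)|$. It follows that
$$\rho_l(\mathcal Z^2)\ge\rho_l(\mathcal Z^1)e^{-\eta\delta_1T-o(T)}.$$
Use both orders and let $\eta\downarrow0$. $\square$

The upper bound needs a version in which $L_\xi$ vanishes only approximately.

**Lemma A.5.** *Let $\Omega=\{z:|\operatorname{Re}z|\le\sqrt T,\ |\operatorname{Im}z|\le T+1\}$, and let $\xi$ be a measure on $I$. Suppose $\Psi$ is entire, $|\Psi|\le\varepsilon$ on $\Omega$, and $L_\xi-\Psi$ vanishes on $\mathcal Z_T$. Then, for large $T$,*
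$$|\xi(I)|\le\|\xi\|\rho_l(\mathcal Z_T)+\varepsilon e^{CT\log T}.$$

*Proof.* Put $h=h_0/T$, where the constant $h_0\le1$ is small enough that $2nh\le l$. The map $z\mapsto y=e^{hz}$ is injective on $\Omega$, with $|y|\le2$ and $|e^{hz}-e^{hz'}|\ge|z-z'|/(CT)$. By Lemma A.3, the images of $\mathcal Z_T$ lie inside the image $\Gamma$ of $\partial\Omega$, at distance at least $1/(CT)$ from it.

Let $\Pi$ be the monic polynomial with these images as zeros, and define $\psi(e^{hz})=e^{-\delta_0z}\Psi(z)$. Hermite's formula gives the polynomial of degree less than $2n$ that interpolates $\psi$ at those points:
$$J(y)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Pi(y')-\Pi(y)}{(y'-y)\Pi(y')}\,\psi(y')\,dy'.$$
The absolute values of its coefficients sum to at most $\varepsilon e^{\delta_0\sqrt T}(CT)^{2n}$. Thus $e^{\delta_0z}J(e^{hz})$ is the transform of a measure $\xi_0$ on $\{\delta_0+jh:0\le j<2n\}\subset I$, with $\|\xi_0\|\le\varepsilon e^{CT\log T}$.

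The transform of $\xi-\xi_0$ vanishes on $\mathcal Z_T$. The claim follows from the definition of $\rho_l$ and the bound $\rho_l\le1$. $\square$

## Appendix B: Technical Proofs

### B.1 Proof of Theorem 3.1

(A.) The two models share $(F,G,p)$, as shown after (1). Put $\beta=(\tilde b-b)F$ and $\xi=(\tilde c-c)G$. By (1),
$$L_\beta L_\nu+pL_FL_\xi=0.$$
For $v\in\mathbb Q^s$, we therefore have an identity of meromorphic functions of $\zeta$:
$$\frac{L_\xi(\zeta v)}{L_\nu(\zeta v)}=-\frac{L_\beta(\zeta v)}{pL_F(\zeta v)}.$$
Since $p\notin\mathcal E$, the denominators have no common zero, so this function is entire.

Apply Lemma A.1 to the images of $\xi$ and $\nu$ under $t\mapsto v^\top t$. The required atom is supplied by the untreated subjects, since $\nu\{0\}\ge1-p$. The function is thus constant, and its value at zero is $\alpha$. Hence $L_\xi(\mathrm iv)=\alpha L_\nu(\mathrm iv)$ for rational $v$, and by continuity for all real $v$. This gives $\xi=\alpha\nu$. Substitution gives $L_\beta=-p\alpha L_F$, proving (2).

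(B.) Evaluating $\xi=\alpha\nu$ on $\{0\}$ yields
$$\mathbb E\{(\tilde c-c)(D)\mathbb I(D=0)\}=\alpha(1-p+pq),$$
which is part 1. Under either condition in part 2, the left side vanishes, so $\alpha=0$.

(C.) For part 3, take $b=-p$, $c(t)=p$ for $t\ne0$, and $c(0)=(1-p+pq)/q$. Then $cG=\nu$, so $\mathbb Ec(D)=1$. The right side of the second identity in (1) vanishes, so $\mu=0$ in Lemma A.2. That lemma supplies the two models. $\square$

### B.2 Proof of the Upper Bound in Theorem 3.2

Rescale $M$ so that $\sigma=1$, adjusting $K$. Fix $0<\eta<1$ and put $T=(1-\eta)\sqrt{\log N}$. Let $P$ be the true model, and use primes for the parameters of $\widehat P$. The moment condition bounds $\|b\|_{L^2(F)}$, $\|c\|_{L^2(G)}$ and $|\tau|$ uniformly over $\mathcal P$.

(A.) By (T6) and Markov's inequality,
$$\|\Phi_P-\Phi_{\widehat P}\|_\infty\le\varepsilon:=N^{-1/2}\exp\{(\log N)^{3/4}\}$$
outside an event of probability $C\exp\{-(\log N)^{3/4}\}$. That event contributes negligibly to the regret, so we work on its complement.

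Each coordinate of $\Phi_P-\Phi_{\widehat P}$ is the distribution function of a signed measure $\chi$, and
$$L_\chi(z)=\chi(\mathbb R)+z\int_0^\infty e^{zt}\chi(t,\infty)\,dt-z\int_{-\infty}^0e^{zt}\chi(-\infty,t]\,dt.$$
The tail masses in these integrals are at most $\min(2\varepsilon,Ce^{-t^2/C})$ in absolute value. For the third coordinate this uses the Cauchy–Schwarz inequality. Splitting the integrals at $|t|=C_1T$, with $C_1$ large, gives
$$|L_\chi(z)|\le N^{-1/2+o(1)}\quad\text{when }|z|\le2T,\ |\operatorname{Re}z|\le T/\log T.\tag{5}$$
The three transforms bounded here are $L_F-L_{F'}$, $L_FL_\nu-L_{F'}L_{\nu'}$, and $U-U'$, where $U(z)=\mathbb E_U(Ye^{zM})$.

(B.) On $|z|\le T/\log T$, both $|1/L_F|$ and $|L_{\nu'}|$ are at most $N^{o(1)}$. By (5), $|L_\nu-L_{\nu'}|\le N^{-1/2+o(1)}$ on this disc. On $|z|=T^{3/2}$, the same difference is at most $2e^{\delta_1T^{3/2}}=N^{o(1)}$.

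Apply Hadamard's three-circles theorem at radius $2T$. The weight of the outer circle is $\log(2\log T)/\log(T^{1/2}\log T)=o(1)$. Therefore
$$|L_\nu-L_{\nu'}|\le N^{-1/2+o(1)}\quad\text{on }|z|\le2T.\tag{6}$$

(C.) Put $\xi=pcG-p'c'G'$, so that $\|\xi\|\le C$. By (1),
$$L_\xi-\Psi=-\frac{(L_{bF}-L_{b'F'})L_\nu}{L_F},$$
where
$$\Psi=\frac{U-U'-L_{b'F'}(L_\nu-L_{\nu'})-p'(L_F-L_{F'})L_{c'G'}}{L_F}.$$
Since $L_F$ has no zeros, $\Psi$ is entire and $L_\xi-\Psi$ vanishes on $\mathcal Z_T$.

On $\Omega$, the Cauchy–Schwarz inequality bounds $|L_{b'F'}|$ and $|L_{c'G'}|$ by $e^{CT}$. Also, $|1/L_F|\le N^{(1-\eta)^2/2+o(1)}$ there. By (5) and (6), $|\Psi|\le N^{-\eta/2}$ on $\Omega$ for large $N$. Lemmas A.4 and A.5, with $l=\delta_1-\delta_0$, give
$$|p\tau-p'\tau'|\le C\rho_l(\mathcal Z_T)+N^{-\eta/2}e^{CT\log T}=e^{-(\lambda+o(1))T}.$$
If $\widehat d_{MD}$ errs, then $\tau\tau'\le0$, and its regret is $|\tau|\le K|p\tau-p'\tau'|$. Let $\eta\downarrow0$. $\square$

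### B.3 Proof of the Lower Bound in Theorem 3.2

Again take $\sigma=1$. Fix $F=N(0,1)$, admissible $G$ and $p$, and a small $\eta>0$. Constants may depend on $\eta$. Put
$$k=\lceil(1+\eta)\log N_U\rceil,\qquad T=(1+\eta)\sqrt k,\qquad l=\delta_1-\delta_0-\eta.$$

(A.) We first construct $c$. Take a measure attaining at least half of $\rho_l(\mathcal Z_T)$. Rotate it so that its total mass is positive, and take its real part. The transform still vanishes on $\mathcal Z_T$, which is closed under conjugation.

Convolve this measure with the uniform law on $[0,\eta]$. The result is $\xi=cG$, where
$$\|\xi\|\le1,\qquad\|c\|_\infty\le K/\eta,\qquad\mathbb Ec(D)\ge\rho_l(\mathcal Z_T)/2,$$
and $Q=L_\xi/L_\nu$ is holomorphic on $|z|\le T$.

(B.) We next choose $b$ to hide $c$. By (T5) and the maximum principle, $|Q|\le e^{Cr}$ on $|z|\le r$ for every $r\le\sqrt k$. Its Taylor coefficients $Q_j$ are real and satisfy
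$$|Q_j|\le e^{Cr}r^{-j}\qquad(0<r\le\sqrt k).\tag{7}$$
The Hermite polynomials $\mathrm{He}_j$ are orthogonal under $F$, with squared norms $j!$ and $L_{\mathrm{He}_jF}(z)=z^jL_F(z)$. Set
$$Q^{(k)}(z)=\sum_{j<k}Q_jz^j,\qquad b=-p\sum_{j<k}Q_j\mathrm{He}_j.$$
Taking $r=\sqrt j$ in (7) gives
$$\|b\|_{L^2(F)}^2\le1+\sum_{j\ge1}j!\,j^{-j}e^{C\sqrt j}\le C.$$

(C.) Let $\mu$ be as in Lemma A.2. By (1),
$$\mathbb E\{\mu(M)e^{zM}\}=pL_F(z)R(z),\qquad R=L_\xi-Q^{(k)}L_\nu.$$
The entire function $R$ vanishes to order at least $k$ at zero. For $|z|\ge\sqrt k$, inequality (7) with $r=\sqrt k$ gives $|R(z)|\le e^{C|z|}(|z|/\sqrt k)^k$. Apply Cauchy's estimate at radius $\sqrt j$ to its Taylor coefficients $R_j$. With Stirling's formula, this yields
$$\sum_{j\ge k}j!\,R_j^2\le\sum_{j\ge k}e^{C\sqrt j}(j/k)^ke^{-j}\le e^{-k+C\sqrt k}.$$
For the last inequality, each term with $j\le4k$ is at most $e^{-k+C\sqrt k}$. For large $k$, each later term is at most $e^{-j/2}$.

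Thus $\psi=\sum_jR_j\mathrm{He}_j$ belongs to $L^2(F)$, and uniqueness of transforms gives $\mu\cdot(F*\nu)=p\psi F$. Since $F*\nu\ge(1-p)F$,
$$\mathbb E\mu^2\le\frac{\|\psi\|_{L^2(F)}^2}{1-p}\le e^{-k+C\sqrt k}=o(1/N_U).$$

(D.) Multiply $b$ and $c$ by a constant small enough that $2\mathbb E\omega^2+1/4\le1$. The two models of Lemma A.2 then belong to $\mathcal P$, and $\mathcal R\ge\rho_l(\mathcal Z_T)/C$ for large $N_U$. Apply Lemma A.4 and let $\eta\downarrow0$. $\square$

### B.4 Proof of Lemma 3.1 and Theorem 3.3

(A.) Given $X$, the variable $Z=(C^M)^\top\Sigma^{-1}(W-H^M)/\kappa$ is standard normal. Since $e^\zeta=-(1-p)/p$,
$$g(M,X)=\frac{A-p}{p(1-p)}\,h,\qquad h=\operatorname{Re}\exp\left(\frac{\zeta Z}\kappa-\frac{\zeta^2}{2\kappa^2}\right).$$
Here $h$ is a function of $(W,X)$, with $\mathbb E(h\mid X)=1$ and $\mathbb E(h^2\mid X)\le e^{|\zeta|^2/\kappa^2}$. By (A1) and (A2), $\mathbb E_U(gY\mid X)=\mathbb E(h\Delta\mid X)=\tau(X)$. The bound on $h$ gives $\mathbb E_U(g^2\mid X)\le\Lambda(X)$. This proves Lemma 3.1.

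(B.) It follows that $V(d)-V(0)=\mathbb E_U\{\varrho gYd(X)\}$. Under (A5), $\varrho g$ and its $\gamma$-derivative are bounded by $Ce^{C\|M\|}$ near the true parameter. Estimating $\gamma$ therefore changes the sample criterion by $O_p(N^{-1/2})$, uniformly in $d$.

Moreover, $\varrho gY$ is square integrable, so (T6) bounds the remaining uniform error by $O_p(N_U^{-1/2})$. The regret within $\mathcal D$ is at most twice the total uniform error, which proves part 1. For the upper bound in part 2, treat when the sample mean $\widehat\tau$ of $gY$ is positive. The expected regret is at most $\mathbb E|\widehat\tau-\tau|\le\sqrt{\Lambda/N_U}$.

(C.) For the lower bound, normalize to $D=1$ and $W\sim N(0,\kappa^{-2})$, and put $\ell=\operatorname{Re}\zeta$. Let $\mathcal N$ be the closure in $L^2(F*\nu)$ of $\{\mathbb E(b(W)\mid M):b\text{ bounded}\}$.

If $\psi\perp\mathcal N$, then $(1-p)\psi(t)+p\psi(t+1)=0$ almost everywhere. Hence $\psi(t)=e^{\ell t}\psi_0(t)$ with $\psi_0(t+1)=-\psi_0(t)$, and for $\psi\ne0$,
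$$\frac{[\mathbb E\{A\psi(M)\}]^2}{\mathbb E\psi(M)^2}=p(1-p)\frac{\{\mathbb E\psi(W)\}^2}{\mathbb E\psi(W)^2}.\tag{8}$$
Normalize $\int_0^1\psi_0^2=1$. A normal variable with variance at least one, reduced modulo one, has density at least $1/2$. Exponential tilting therefore gives $\mathbb E\psi(W)^2\ge e^{2\ell^2/\kappa^2}/2$. Tilting again, and expanding $\psi_0$ in the orthonormal functions $e^{\pi\mathrm ijt}$ with $j$ odd, gives
$$\{\mathbb E\psi(W)\}^2\le e^{\ell^2/\kappa^2}\sum_{j\text{ odd}}e^{-\pi^2j^2/\kappa^2}\le3e^{(\ell^2-\pi^2)/\kappa^2}.$$

Thus (8) is at most $6/\Lambda$, which bounds the squared distance from $\mathbb E(A\mid M)$ to $\mathcal N$. Some bounded $b$ therefore satisfies $\|\mathbb E\{b(W)+A\mid M\}\|_2\le3/\sqrt\Lambda$. Multiply this $b$ and $c=1$ by $\sqrt{\Lambda/N_U}/12$, and apply Lemma A.2. The conditional moment bound holds for large $N_U$, and the regret is at least $\sqrt{\Lambda/N_U}/48$. $\square$

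### B.5 Proof of Proposition 4.1

By Lemma A.2, it suffices to find square integrable $b$ and $c$ with $\mu=0$ and $\mathbb Ec(D)=1$.

(A.) In case 1, take $c=1$ and $b(W)=-\mathbb E(B\mid W)$. Since $M=W'+B+A$ is symmetric in $A$ and $B$, we have $\mu=\mathbb E(A-B\mid M)=0$.

(B.) In case 2, let $\upsilon$ be the uniform law on $[0,1]$, and define $cG=\nu*\upsilon$ and $bF=-pF*\upsilon$. Both $|b|$ and $|c|$ are at most $Ce^{C|t|}$, so they are square integrable. The two terms in the second identity of (1) cancel.

(C.) In case 3, take $c=1$ and let $f$ be the density of $W$. The equation $\mu=0$ reads
$$b(t)=-\frac{pf(t-1)}{(1-p)f(t)}\{b(t-1)+1\}.$$
The fraction is at most $ep/(1-p)<1$. The contraction mapping theorem gives a bounded solution. $\square$
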